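\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Semismooth Newton Method
in Adaptive Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Zhang, Li and Xiao solve the convex subproblems of the
$\ell_p$-$\ell_{1-2}$ recovery model, $p=1,2,\infty$, by a dual semismooth
Newton method. Their main theorem states that the iterates converge with order
$1+\varrho$. We give a short, self-contained proof that uses no semismoothness
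theory. One expansion of the gradient along rays from the solution yields
uniqueness, the rate and the acceptance of the unit step. One inequality for
conjugate gradients, valid also for singular matrices, yields convergence from
any starting point. For other linear solvers the theorem holds locally, and it
holds globally exactly when the directions do not become orthogonal to the
gradient. Two examples show that broader readings of the original statement are
false.
\end{abstract}

\section{Introduction}\label{intro}

Compressive sensing recovers a sparse signal $x\in\R^n$ from a few noisy
measurements $b\approx Ax$, where $A\in\R^{m\times n}$. When $A$ is coherent, the
difference of the $\ell_1$- and $\ell_2$-norms is an effective regularizer
\cite{YLHX}. To match the data fidelity to the type of noise, Ding et al.\
\cite{DZLX} proposed the model
\[
\min_{x\in\R^n}\ \|Ax-b\|_p+\lambda(\|x\|_1-\beta\|x\|_2),
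\qquad p\in\{1,2,\infty\},\quad \lambda>0,\quad \beta\ge0 .
\]
Following Tang et al.\ \cite{TWST}, they reduce it to convex subproblems and
apply a semismooth Newton (SSN) method to the dual of each. Their main result
\cite[Theorem 3.3]{DZLX} is that the SSN iterates converge to the unique dual
solution with order $1+\varrho$.

The existing proof passes through several papers. It invokes the strong
semismoothness of the proximal mappings, which for $p=2$ is derived in
\cite{TWST} from that of the projection onto the second-order cone. It then
checks positive definiteness at the solution from formulas for the Clarke
Jacobians and appeals to Li et al.\ \cite{LST}. That paper refers for the details
to Zhao et al.\ \cite[Theorems 3.4 and 3.5]{ZST}, where the unit step comes from
Facchinei's theorem on functions with semismooth gradients \cite{Fac}. This chain
also leaves a gap away from the solution. The dual function is strongly convex in
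\cite{LST} and the Newton matrix is regularized in \cite{ZST}, whereas here the
dual function can be affine on an open set and there is no regularization. It is
natural to ask for a direct argument.

We give one, based on two elementary estimates. The first, Lemma \ref{ray}, says
that a Newton matrix at $u$ linearizes the gradient on the whole segment from the
solution to $u$. The endpoint of the segment gives the rate, and integration over
it gives the unit step. The second, Lemma \ref{cg}, bounds the slope of a
conjugate gradient (CG) direction by the stopping tolerance alone. It requires no
eigenvalue bound, and so it closes the gap just mentioned.

Both estimates have antecedents. Exact local linearization of piecewise affine
mappings appears in Han and Sun \cite{HanSun} and Li et al.\ \cite{LSTfused}, and
testing the unit step against a second-order expansion is the idea of \cite{Fac}.
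The identity behind Lemma \ref{cg} is due to Hestenes and Stiefel \cite{HS}.
Zoutendijk \cite{Zou} used it for nonlinear CG, and our line search estimate is
the classical one associated with his name. Descent estimates for truncated CG
under a curvature test go back to Dembo and Steihaug \cite{DS}. Our contribution
is to reduce the theorem to the two estimates.

Two points in the statement of \cite{DZLX} must be made precise. First, its
algorithm names CG only as an example of a linear solver. We prove the theorem
for CG with no added hypothesis. For an arbitrary solver the global assertion is
false, and we prove a necessary and sufficient condition for it. Second, for
$p=\infty$ that paper identifies a Clarke Jacobian with one explicit matrix. We
read its eigenvalue assumption as applying to the whole Jacobian, which is how
its proof uses it. If the assumption is imposed on that one matrix only, the rate
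is false even for CG.

Section \ref{preli} collects the background and the CG inequality. Section
\ref{comp} states the algorithm and proves the theorem. Section \ref{exam} gives
the two counterexamples, and Section \ref{con} concludes.

\section{Preliminaries}\label{preli}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_C$ for the
projection onto a closed convex set $C$, and $B_q^{(r)}$ for the $\ell_q$-ball of
radius $r$. The proximal mapping of a convex function $f$ is
$\Prox_f(z):=\arg\min_y\{f(y)+\frac12\|y-z\|^2\}$. For a Lipschitz mapping
$\Psi$, the Clarke Jacobian $\partial\Psi(z)$ is the convex hull of the limits of
Jacobians $J\Psi(z')$ as $z'\to z$. By Moreau's theorem
\cite[Theorem 31.5]{Roc}, if $1/p+1/q=1$ then
\begin{equation}\label{moreau}
\Prox_{r\|\cdot\|_p}=I-\Pi_{B_q^{(r)}}
=\nabla\tfrac12\dist^2\big(\cdot,B_q^{(r)}\big).
\end{equation}
This mapping is the nonexpansive gradient of a convex function, so the elements
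of its Clarke Jacobian are symmetric with eigenvalues in $[0,1]$. For $p=1$ it
applies the soft threshold $t\mapsto\operatorname{sign}(t)(|t|-r)_+$ to each
coordinate. The elements are then diagonal, and the $i$-th entry is the slope of
the soft threshold at $z_i$ whenever $z_i\ne\pm r$.

We use two more textbook facts. If $C$ is a polyhedron, then the space is covered
by finitely many closed polyhedra with nonempty interior, on each of which
$\Pi_C$ is the orthogonal projection onto an affine subspace
\cite[Section 4.1]{FP}. If $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{descent}
f(u+d)\le f(u)+\ip{\nabla f(u)}{d}+\tfrac L2\|d\|^2 .
\end{equation}

Let $H\in\R^{m\times m}$ be symmetric positive semidefinite. The CG method for
$Hd+g=0$ with tolerance $\eta$ starts from $d_0=0$, $r_0=g$, $h_0=-g$, computes
\[
d_{i+1}=d_i+\frac{\|r_i\|^2}{\ip{h_i}{Hh_i}}\,h_i,\qquad
r_{i+1}=Hd_{i+1}+g,\qquad
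h_{i+1}=-r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}\,h_i,
\]
and returns the first $d_\nu$ with $\|r_\nu\|\le\eta$. As long as the recursion
is defined, the residuals $r_i$ are mutually orthogonal \cite{HS}. This property
uses only the symmetry of $H$.

\begin{lemma}\label{cg}
If $\eta>0$ and CG returns $d$, then $-\ip{g}{d}\ge\eta\|d\|/\sqrt m$.
\end{lemma}
\begin{proof}
The vectors $r_0,\dots,r_{\nu-1}$ are orthogonal and have norm greater than
$\eta$. In particular $\nu\le m$. For $i<\nu$ the recursion gives
$h_i=-\|r_i\|^2\sum_{l\le i}r_l/\|r_l\|^2$. Hence $-\ip{g}{h_i}=\|r_i\|^2$ and
$\|h_i\|\le\sqrt m\,\|r_i\|^2/\eta$. Thus every $h_i$ satisfies the asserted
inequality, and by the triangle inequality so does their positive combination
$d$.
\end{proof}

\section{Computational approach}\label{comp}

\subsection{The subproblem and the algorithm}

Fix $\sigma,\tau>0$, $x^k,v^k\in\R^n$ and $\tilde b^k\in\R^m$. The subproblem of
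\cite{DZLX} is
\begin{equation}\label{primal}
\min_{x,y}\Big\{\|y\|_p+\lambda\big(\|x\|_1-\beta\ip{v^k}{x}\big)
+\frac\sigma2\|x-x^k\|^2+\frac\tau2\|y+b-\tilde b^k\|^2\ \Big|\ Ax-y=b\Big\}.
\end{equation}
It has a unique solution $(\bar x,A\bar x-b)$. For a multiplier $u\in\R^m$, its
Lagrangian is minimized at
\begin{align*}
x(u)&:=S(w(u)), & S&:=\Prox_{\sigma^{-1}\lambda\|\cdot\|_1}, &
w(u)&:=x^k+\sigma^{-1}(\lambda\beta v^k-A^\top u),\\
y(u)&:=T(z(u)), & T&:=\Prox_{\tau^{-1}\|\cdot\|_p}, &
z(u)&:=\tilde b^k-b+\tau^{-1}u .
\end{align*}
Every norm $f$ satisfies
$\min_y\{f(y)+\frac12\|y-z\|^2\}=\frac12\|z\|^2-\frac12\|\Prox_f(z)\|^2$. The
dual objective of \cite{DZLX} and, by \eqref{moreau}, its gradient are therefore
\[
\Theta(u)=\ip bu+\frac\tau2\|y(u)\|^2+\frac\sigma2\|x(u)\|^2,\qquad
\nabla\Theta(u)=b+y(u)-Ax(u).
\]
By \eqref{moreau} again, $\Theta$ is convex and $\nabla\Theta$ is Lipschitz with
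constant $L:=\tau^{-1}+\sigma^{-1}\|A\|^2$. Since $y(u)-u/\tau$ is bounded,
$\Theta$ is coercive. Let $\bar u$ be a minimizer. The equation
$\nabla\Theta(\bar u)=0$ says that $(x(\bar u),y(\bar u))$ is feasible for
\eqref{primal}. This pair minimizes the Lagrangian, so it is optimal. With
$\hat u:=z(\bar u)$ we obtain
\begin{equation}\label{resid}
T(\hat u)=A\bar x-b .
\end{equation}
The Newton matrices and the tolerance at $u$ are
\begin{gather*}
\tilde\partial^2\Theta(u):=\big\{\sigma^{-1}AUA^\top+\tau^{-1}V\ \big|\
U\in\partial S(w(u)),\ V\in\partial T(z(u))\big\},\\
\eta(u):=\min\{\bar\eta,\|\nabla\Theta(u)\|^{1+\varrho}\}.
\end{gather*}
Every $H\in\tilde\partial^2\Theta(u)$ satisfies $0\preceq H\preceq LI$.

\begin{framed}
\noindent{\bf Algorithm SSN} \cite{DZLX}
\vskip1mm\hrule\vskip1mm
\begin{description}
\item[Step 0.] Fix $\mu\in(0,1/2)$, $\bar\eta,\delta\in(0,1)$,
$\varrho\in(0,1]$ and $u^0\in\R^m$. Repeat Steps 1--3 for $j=0,1,\dots$
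\item[Step 1.] Put $g^j:=\nabla\Theta(u^j)$, take any
$H^j\in\tilde\partial^2\Theta(u^j)$, and find $d^j$ with
$\|H^jd^j+g^j\|\le\eta(u^j)$.
\item[Step 2.] Let $\alpha_j$ be the largest
$\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$\Theta(u^j+\alpha d^j)\le\Theta(u^j)+\mu\alpha\ip{g^j}{d^j}$.
\item[Step 3.] Put $u^{j+1}:=u^j+\alpha_jd^j$.
\end{description}
\end{framed}

As in \cite{DZLX}, the theorem concerns a sequence that the algorithm generates,
which presupposes that its steps can be carried out. Remark \ref{break} deals
with a breakdown.

\subsection{Convergence analysis}

The hypotheses are Assumptions 3.2 and 3.3 of \cite{DZLX}.

\begin{assumption}\label{a1}
The residual $A\bar x-b$ is nonzero. If $p=1$, all its entries are nonzero.
\end{assumption}

\begin{assumption}\label{a2}
If $p=\infty$, the matrices in $\partial\Pi_{B_1^{(1/\tau)}}(\hat u)$ have
largest eigenvalue less than $1$.
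\end{assumption}

They make the data fidelity term smooth near the solution. Only the scalar soft
threshold remains nonsmooth, and it is affine along short rays. Below, all $O$-
and $o$-terms refer to $e\to0$ and are uniform in the other choices.

\begin{lemma}\label{ray}
Under Assumptions \ref{a1} and \ref{a2} there are $\kappa>0$ and an open ball $N$
centered at $\bar u$ such that, for all $u=\bar u+e\in N$ and
$H\in\tilde\partial^2\Theta(u)$,
\begin{equation}\label{key}
H\succeq\kappa I\qquad\text{and}\qquad
\nabla\Theta(\bar u+se)=sHe+O(\|e\|^2)\quad(0\le s\le1).
\end{equation}
\end{lemma}
\begin{proof}
We first check that $T$ is $C^\infty$ near $\hat u$ with positive definite
Jacobian. If $p=1$, then \eqref{resid} gives $|\hat u_i|>1/\tau$ for all $i$, so
$T$ is a translation near $\hat u$. If $p=2$, it gives $\|\hat u\|>1/\tau$, so
locally $T(z)=z-z/(\tau\|z\|)$ and $JT(z)\succeq(1-1/(\tau\|z\|))I$. If
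$p=\infty$, consider the affine pieces of $\Pi_{B_1^{(1/\tau)}}$ that contain
$\hat u$. Their linear parts are orthogonal projectors in the Clarke Jacobian at
$\hat u$, so they vanish by Assumption \ref{a2}. Hence $T$ is again a translation
near $\hat u$.

Write $H=\sigma^{-1}AUA^\top+\tau^{-1}V$. For small $N$ we now have $V=JT(z(u))$
and $H\succeq\tau^{-1}V\succeq\kappa I$, and Taylor's formula gives
\[
y(\bar u+se)-y(\bar u)=s\tau^{-1}Ve+O(\|e\|^2).
\]
Shrink $N$ so that each interval $w_i(N)$ contains no break point
$\pm\lambda/\sigma$ other than possibly $w_i(\bar u)$. Then either
$w_i(u)=w_i(\bar u)$, or the soft threshold is affine between these two numbers
with slope $U_{ii}$. Therefore
\[
x(\bar u+se)-x(\bar u)=-s\sigma^{-1}UA^\top e .
\]
Substituting both displays in $\nabla\Theta=b+y-Ax$ and using
$\nabla\Theta(\bar u)=0$ proves \eqref{key}.
\end{proof}

Let $\theta_j$ be the angle between $d^j$ and $-g^j$, with $\theta_j:=0$ if
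$g^j=0$.

\begin{theorem}\label{main}
Under Assumptions \ref{a1} and \ref{a2}, $\bar u$ is the only minimizer of
$\Theta$. Every sequence $\{u^j\}$ generated by Algorithm SSN with CG in Step 1,
from any $u^0$, satisfies
\begin{equation}\label{rate}
u^j\to\bar u\qquad\text{and}\qquad
\|u^{j+1}-\bar u\|=O\big(\|u^j-\bar u\|^{1+\varrho}\big).
\end{equation}
With an arbitrary solver in Step 1, \eqref{rate} holds whenever $u^0$ is close
enough to $\bar u$, and in general it holds if and only if
$\theta_j\not\to\pi/2$.
\end{theorem}
\begin{proof}
\emph{Near the solution.} Let $u=\bar u+e\in N$, $g=\nabla\Theta(u)$ and
$H\in\tilde\partial^2\Theta(u)$. Integrating \eqref{key} against $e$ over
$s\in[0,1]$ gives
\begin{equation}\label{value}
\Theta(u)-\Theta(\bar u)=\tfrac12\ip{e}{He}+O(\|e\|^3).
\end{equation}
So $\bar u$ is a strict local minimizer, and by convexity it is the only
minimizer. Let $\|Hd+g\|\le\eta(u)$. Since $\|g\|\le L\|e\|$, \eqref{key} with
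$s=1$ gives
\begin{equation}\label{step}
\kappa\|e+d\|\le\|He-g\|+\|Hd+g\|=O(\|e\|^{1+\varrho}).
\end{equation}
Consequently $\ip gd=-\ip{e}{He}+o(\|e\|^2)$, and \eqref{descent} gives
$\Theta(u+d)-\Theta(\bar u)\le\frac L2\|e+d\|^2=o(\|e\|^2)$. Together with
\eqref{value}, this yields
\[
\Theta(u+d)-\Theta(u)-\mu\ip gd\le-\big(\tfrac12-\mu\big)\ip{e}{He}+o(\|e\|^2).
\]
Shrink $N$ so that the right side is nonpositive and $\|e+d\|\le\frac12\|e\|$.
Once an iterate lies in $N$, all later steps are unit steps, the iterates stay in
$N$, and \eqref{rate} follows from \eqref{step}. In this case
$\liminf\cos\theta_j\ge\kappa/L$, by the expansion of $\ip gd$ and
$\|g\|\|d\|\le(L+o(1))\|e\|^2$.

\emph{Away from the solution.} Suppose that no iterate lies in $N$. It remains to
show that $\theta_j\to\pi/2$ and that this case cannot occur with CG. Since
$\bar\eta<1$, we have $0<\eta(u)<\|\nabla\Theta(u)\|$ for $u\ne\bar u$. Thus
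$d^j\neq0$, and we put $\omega_j:=-\ip{g^j}{d^j}/\|d^j\|$. Convexity and Step 2
give
\[
\omega_j\|\alpha_jd^j\|\ \ge\ \Theta(u^j)-\Theta(u^{j+1})\ \ge\
\mu\,\omega_j\|\alpha_jd^j\| ,
\]
so $\omega_j\ge0$ and the iterates lie in the compact set
$\{\Theta\le\Theta(u^0)\}\setminus N$. On this set the continuous functions
$\eta$ and $\|\nabla\Theta\|-\eta$ are at least some $\varepsilon>0$. In
particular $L\|d^j\|\ge\|H^jd^j\|\ge\varepsilon$. By \eqref{descent}, the test in
Step 2 is passed whenever $\|\alpha d^j\|\le\omega_j/L$. Hence $\alpha_j=1$ or
$\|\alpha_jd^j\|>\delta\omega_j/L$, and in both cases
\[
\Theta(u^j)-\Theta(u^{j+1})\ge
\frac{\mu}{L}\,\omega_j\min\{\varepsilon,\delta\omega_j\}.
\]
As $\Theta$ is bounded below, $\omega_j\to0$. Since $\|g^j\|\ge\varepsilon$, we
get $\theta_j\to\pi/2$. With CG, Lemma \ref{cg} gives
$\omega_j\ge\varepsilon/\sqrt m$ for all $j$, a contradiction.
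\end{proof}

\begin{remark}\label{break}
Step 1 can be infeasible far from $\bar u$. If $x^k=v^k=0$ and
$\tilde b^k=b\ne0$, then $\Theta(u)=\ip bu$ near $u=0$ and the Newton matrix
there is zero. A remedy is to take $d^j=-g^j$ whenever CG meets
$\ip{h_i}{H^jh_i}=0$ before it stops. This never happens in $N$. Outside $N$ such
a step has $\omega_j=\|d^j\|=\|g^j\|\ge\varepsilon$, so the proof applies with
$\max\{L,1\}$ in place of $L$. The method is then defined for every $u^0$ and
satisfies \eqref{rate}.
\end{remark}

\section{Examples}\label{exam}

The proof is complete, and this section only justifies the two points of
interpretation made in Section \ref{intro}. We take $\sigma=\tau=\lambda=1$,
$\beta=0$, $\tilde b^k=b$, $\bar\eta=1/2$ and any $\varrho$, with $\mu=1/10$ and
$\delta=1/2$ as in the experiments of \cite{DZLX}. Zero columns can be appended
to $A$ if $n>m$ is desired.

\subsection{An arbitrary solver can stall}

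Let $A=(1,5)^\top$. For $p\in\{2,\infty\}$ put $b=-(2,4)$, $x^k=0$ and
$u(s)=(2+s,0)$. For $p=1$ put $b=-(2,5)$, $x^k=10$ and $u(s)=(2+s,2)$. The
assumptions hold for $p=2$ because $b$ is not in the range of $A$. For
$p=1,\infty$, substitution gives $\bar u=u(0)+(5,-2)/27$, with residual
$(32,25)/27$ and $(32,-2)/27$ respectively. For $p=\infty$ the projection onto
$B_1^{(1)}$ equals $(1,0)$ near $\hat u=\bar u$. So the assumptions hold in these
cases too.

For all three $p$ and $|s|<1$ we have
\[
\nabla\Theta(u(s))=(2s,\,1+5s),\qquad \Theta(u(s))=\Theta(u(0))+s^2,
\]
and the Newton matrix is positive definite with first column $(2,5)$. If
$0<s\le1/75$, the descent direction $d=(-1/5,0)$ has residual $(2s-2/5,\,5s)$, of
norm less than $1/2=\eta(u(s))$. It is thus admissible in Step 1, and the test in
Step 2 reads $\alpha\le9s$. Starting from $u(1/75)$ and always using this $d$, we
obtain $\alpha_j=16^{-j-1}$ and $u^j=u(16^{-j}/75)$. Hence
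$u^j\to u(0)\ne\bar u$.

\subsection{One element of the Jacobian is not enough}

Let $p=\infty$, $b=-(1,1,1)$ and $x^k=(2,2)$. Let $A$ have columns $-a$ and
$-a'$, where $a=(-1,-2,3)$ and $a'=(-1,3,-2)$. Put $\bar u=(2,1,1)$ and
$C=\{e\mid e_1+e_2+e_3=0,\ e_2\ge0,\ e_3\ge0\}$. For small $e$ the projection of
$\bar u+e$ onto $B_1^{(1)}$ is $(1,0,0)+\Pi_C(e)$, and therefore
\[
\Theta(\bar u+e)-\Theta(\bar u)
=\tfrac12\big(\dist^2(e,C)+\ip{a}{e}_+^2+\ip{a'}{e}_+^2\big).
\]
On $C$ we have $\ip{a+a'}{e}=3(e_2+e_3)$, so $\bar u$ is the unique minimizer.
The residual is $(1,1,1)$. Since $\hat u=\bar u$ projects to a vertex, the
explicit matrix in \cite[Assumption 3.3]{DZLX} is zero, although the Clarke
Jacobian also contains nonzero projectors.

Let $f=(-5,4,1)$ and $f'=(-5,1,4)$, so that $\ip af=\ip{a'}{f'}=0$ and
$\ip{a'}{f}=\ip{a}{f'}=15$. Choose slope $0$ at the break points of the soft
threshold, as in \cite[Remark 2.1]{DZLX}. At $\bar u+tf$ with small $t>0$ we then
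have $g=15t\,a'$ and $H=\frac13bb^\top+a'a'^\top$. As $Ha'=14a'$, CG returns
$d=-\frac{15}{14}t\,a'$, which leads to $\bar u+\frac{11}{14}tf'$. The unit step
is accepted because $(11/14)^2<1-2\mu$. By symmetry the iterates alternate
between the two rays, and $\|u^{j+1}-\bar u\|=\frac{11}{14}\|u^j-\bar u\|$ for
all $j$. The convergence is only linear.

\section{Conclusions}\label{con}

The convergence theorem for Algorithm SSN follows from the expansion \eqref{key}
and the inequality of Lemma \ref{cg}. The proof needs no semismoothness theory,
no separate theorem on unit steps, and no strong convexity or regularization. It
covers all three norms, all choices of the Newton matrices and the full parameter
ranges of \cite{DZLX}. The examples show that neither the condition on a general
solver nor the reading of Assumption \ref{a2} can be dropped. The outer
majorization-minimization iteration of \cite{DZLX} is a separate matter and has
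not been considered here.

\end{document}
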